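\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{{\cal K}}
\newcommand{\F}{{\cal F}}
\newcommand{\U}{{\cal U}}
\newcommand{\R}{{\cal R}}
\newcommand{\wu}{\overline{w}}
\newcommand{\wl}{\underline{w}}

\title{Optimal growth rate of Skeptic's capital process\\ in coin-tossing games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast Skeptic can make his capital grow in the biased-coin
game with risk neutral probability $\rho$, when the relative frequency of
heads reaches a boundary $p_n>\rho$ infinitely often. The beta-binomial
strategy of Kumon, Takemura and Takeuchi secures the order
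$n^{-1/2}\exp(nD(p_n\|\rho))$, where $D$ is the Kullback divergence. Under
monotonicity conditions we prove a necessary and sufficient series test for a
growth rate to be attainable by some strategy. The test covers the whole range
from the law of the iterated logarithm to large deviations. For a constant
boundary $p$, the factor $n^{-1/2}$ can be replaced by $w_n$ if and only if
$\sum w_nn^{-3/2}<\infty$. We also construct one strategy which removes the
factor $n^{-1/2}$ for all $p$ simultaneously, and we show that it is optimal.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
Bayesian strategy, first crossing time, FKG inequality, game-theoretic
probability, Kullback divergence, packing dimension, upper class.

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk (2001) \cite{sv}, the
strong law of large numbers (SLLN) is proved by a strategy which makes Skeptic
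rich whenever Reality violates it. Let $\rho$ be the risk neutral probability
of heads and $h_n$ the number of heads in $n$ rounds. Kumon, Takemura and
Takeuchi (2008) \cite{ktt} showed that the capital $\K_n$ of a Bayesian
strategy with a beta prior satisfies
\begin{equation}
\label{eq:ktt}
\log\K_n=nD\Bigl(\frac{h_n}{n}\Big\|\rho\Bigr)-\frac12\log n+O(1)
\end{equation}
as long as $h_n/n$ stays away from 0 and 1. Their main result (Theorem 4.2)
deduces that this strategy weakly forces SLLN at the rate
$\sqrt{\rho(1-\rho)\log n/n}$. They also bring up the questions of the best
prior and of the best growth rate of the capital.

Much is now known about the convergence rate. Sasai, Miyabe and Takemura
(2014) \cite{sasai} proved the Erd\H{o}s--Feller--Kolmogorov--Petrowsky (EFKP)
test in the fair-coin game. Sato, Miyabe and Takemura (2018) \cite{sato} gave
lower bounds for the capital under general priors and matched priors with
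upper class functions. Using priors in the style of Robbins (1970)
\cite{robbins}, Orabona and Jun (2024) \cite{oj} and Agrawal and Ramdas (2026)
\cite{ar} combine the iterated logarithm rate with a worst-case loss of order
$\log n$. Orabona (2026) \cite{orabona} characterizes optimal priors for the
expected rejection time under i.i.d.\ alternatives. As for the growth rate, it
is exponential when SLLN fails (Schnorr \cite{schnorr}), and the logarithm of
the capital has order at least $\log\log n$ when the upper bound of the law of
the iterated logarithm fails (Vovk \cite{vovk}, see also V'yugin
\cite{vyugin}). The EFKP test tells exactly when the capital can be made
unbounded. We know of no earlier exact test for how fast it can be made to
grow.

In this paper we prove such a test. Suppose that $h_n/n\ge p_n$ infinitely
often, where $p_n$ is a non-increasing boundary in the upper class. Under
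monotonicity conditions, Skeptic can guarantee $\limsup_n\K_n/f_n=\infty$ if
and only if
\[
\sum_n f_nP_\rho(\tau=n)<\infty ,
\]
where $\tau$ is the first crossing time of the boundary and $P_\rho$ is the
risk neutral measure (Theorem \ref{thm:main}). The necessity holds against all
strategies. For boundaries tending to $\rho$ at a polynomial speed the
condition becomes the EFKP series weighted by $f_n$. For a constant boundary
it shows that the term $-\frac12\log n$ coming from (\ref{eq:ktt}) can be
replaced by $+\frac12\log n-b\log\log n$ exactly when $b>1$.

The beta-binomial strategy needs no knowledge of the boundary, but it can be
improved on these terms as well. We give a single strategy such that, for
every $p\in(\rho,1)$,
\[
\frac{h_n}{n}\ge p\ \text{ infinitely often}\quad\Longrightarrow\quad
\limsup_n\,\bigl(\log\K_n-nD(p\|\rho)\bigr)=\infty ,
\]
and we prove that no term tending to infinity can be added to $nD(p\|\rho)$
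(Theorem \ref{thm:universal}). No exchangeable Bayesian strategy has this
property, even for one $p$.

Section \ref{sec:notation} fixes the game and defines attainable growth rates.
Section \ref{sec:survival} estimates the probability of staying below a
boundary. The test is proved in Section \ref{sec:growth}, and Section
\ref{sec:unknown} treats the case where $p$ is unknown to Skeptic. Examples
are tabulated in Section \ref{sec:examples}, and Section \ref{sec:remarks}
contains some closing comments.

\section{Notations on the game and on growth rates}
\label{sec:notation}

Fix $0<\rho<1$. We use the game of \cite{ktt}.

\medskip\noindent
\textsc{Biased-Coin Game}\\
\textbf{Protocol:}\\
\hspace*{1em}Skeptic is given $\K_0>0$.\\
\hspace*{1em}FOR $n=1,2,\dots$:\\
\hspace*{3em}Skeptic chooses a stake $M_n\in{\mathbb R}$.\\
\hspace*{3em}Reality chooses heads ($x_n=1-\rho$) or tails ($x_n=-\rho$).\\
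\hspace*{3em}$\K_n:=\K_{n-1}+M_nx_n$.\\
\hspace*{1em}END FOR

\medskip
All strategies are required to keep $\K_n\ge0$ on every path. The size of
$\K_0$ is immaterial for our questions. Let $P_p$ be the Bernoulli measure
with probability $p$ of heads, $E_p$ its expectation, and $\F_n$ the
$\sigma$-field generated by $\xi^n=x_1\dots x_n$. The capital processes are
exactly the non-negative $P_\rho$-martingales, that is, the processes
$\K_n=Q(\xi^n)/P_\rho(\xi^n)$ for finite measures $Q$ on infinite paths. The
corresponding strategy is the Bayesian strategy for $Q$
\cite[Theorem 4.1]{ktt}. We call it exchangeable if $Q$ is a mixture of the
$P_p$. Probabilities serve only to construct and to bound strategies, and
nothing is assumed about Reality.

Let $L_n^p$ be the capital process for $Q=P_p$, and put
\[
D(u\|p)=u\log\frac up+(1-u)\log\frac{1-u}{1-p},\qquad
\eta(p)=\log\frac{p(1-\rho)}{\rho(1-p)} .
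\]
For every $0<u<1$,
\begin{equation}
\label{eq:L}
\log L_n^p=nD(u\|\rho)-nD(u\|p)+\eta(p)(h_n-nu).
\end{equation}
We also use the elementary bounds
\begin{equation}
\label{eq:elem}
2(u-p)^2\le D(u\|p)\le\frac{(u-p)^2}{p(1-p)},\qquad
\eta(p)\ge4(p-\rho)\quad(p\ge\rho).
\end{equation}
Since binomial probabilities are at most one, the uniform prior gives
\begin{equation}
\label{eq:U}
\U_n:=\int_0^1L_n^p\,dp=\frac1{(n+1)\binom n{h_n}P_\rho(\xi^n)}
\ge\frac1{n+1}\sup_pL_n^p .
\end{equation}

A {\it boundary} is a sequence $\{p_n\}$ with
\[
\rho<p_{n+1}\le p_n<1,\qquad np_n\le(n+1)p_{n+1}\qquad(n\ge1).
\]
In particular $0\le p_n-p_{n+1}\le1/n$. We write
\[
\epsilon_n=p_n-\rho,\qquad\psi_n=\sqrt n\,\epsilon_n,\qquad
I_n=nD(p_n\|\rho)\asymp\psi_n^2 ,
\]
where $\asymp$ means that the ratio lies between two positive constants. A
path {\it crosses} at time $n$ if $h_n\ge np_n$, that is, if the average of
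$x_1,\dots,x_n$ is at least $\epsilon_n$. Let $V$ be the set of paths which
cross infinitely often. For $N\ge0$ put
\[
\tau_N=\min\{n\ge1:h_n\ge np_n+N\},\qquad\tau=\tau_0 .
\]
Because $np_n$ is non-decreasing,
\begin{equation}
\label{eq:overshoot}
h_n<np_n+N+1\qquad\text{for }1\le n\le\tau_N .
\end{equation}

A {\it growth rate} is a positive non-decreasing sequence $f=\{f_n\}$. A
strategy {\it attains} $f$ on $V$ if $\limsup_n\K_n/f_n=\infty$ on every path
in $V$. Thus, if $f$ is not attainable, then against each strategy Reality has
a path in $V$ with $\K_n=O(f_n)$. Attaining $f\equiv1$ is the same as weakly
forcing the one-sided SLLN with the rate $\epsilon_n$. Put
\[
w_n=f_ne^{-I_n},\qquad g_n=I_nw_n .
\]
We call $f$ {\it regular} if $g_n$ is eventually non-increasing or eventually
non-decreasing. Changing finitely many $p_n$ or $f_n$ does not affect
attainability, so in examples we specify them only for large $n$. Finally put
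\[
q_n=P_{p_n}(\tau>n),\qquad\mu_n=\frac1n+\sqrt n\,(p_n-p_{n+1}).
\]

\section{Probability of staying below a boundary}
\label{sec:survival}

It is known that a small perturbation of a constant boundary changes the
probability of staying below it only by a bounded factor (Uchiyama
\cite{uchiyama}, Denisov, Sakhanenko and Wachtel \cite{dsw}). We need bounds of
this kind for a general boundary, and they must be uniform when the coin
changes with the horizon. We derive them from the FKG inequality.

The letters $c,C$ denote positive constants which may change from line to line.
They may depend on $\rho$ and on the boundary. Up to and including Lemma
\ref{lem:stable} they depend only on $\rho$ and on a number $\bar p<1$ with
$p_1\le\bar p$, and $p$ ranges over $[\rho,\bar p]$. Under $P_p$ we write
$X_m=X_m^p=h_m-mp$ and $X_m^-=\max(-X_m,0)$. By the Berry--Esseen theorem,
\begin{equation}
\label{eq:be}
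P_p(h_m=y)\le\frac C{\sqrt m},\qquad P_p(X_m\le0)\ge c,\qquad
E_p[X_m^-]\ge c\sqrt m\qquad(m\ge1).
\end{equation}
Also $P_p(X_m<-3\sqrt m)\ge c$ for large $m$. Hence by Kolmogorov's inequality
there is a positive integer $T_0$ such that
\begin{equation}
\label{eq:stay}
P_p(X_i<-2\sqrt m\ \text{ for }m\le i\le2m)\ge c\qquad(m\ge T_0).
\end{equation}

Order the sequences $(h_1,\dots,h_n)$ coordinatewise. A {\it barrier event} is
an event $\{h_m<y_m\text{ for }1\le m\le n\}$ with $0<y_m\le\infty$. The whole
space is a barrier event, and so is an intersection of barrier events.

\begin{lemma}
\label{lem:fkg}
Under $P_p$ conditioned on a barrier event, any two non-increasing functions of
$(h_1,\dots,h_n)$ are non-negatively correlated. If $A_k\subset A_k'$ are
finitely many pairs of barrier events, then
\[
\frac{P_p(\bigcap_kA_k')}{P_p(\bigcap_kA_k)}\le\prod_k\frac{P_p(A_k')}{P_p(A_k)} .
\]
\end{lemma}

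\begin{proof}
The FKG inequality \cite{fkg} gives non-negative correlation for any
probability $P$ on a finite distributive lattice with
$P(h\vee h')P(h\wedge h')\ge P(h)P(h')$. A barrier event is closed under
coordinatewise maximum and minimum. The condition holds with equality, because
$P_p(h)$ depends only on $h_n$. This proves the first claim. Conditioning on
$A_k'$, we get
$P_p(A_k'\cap G)/P_p(A_k\cap G)\le P_p(A_k')/P_p(A_k)$ for every barrier event
$G$. Now replace the $A_k'$ by the $A_k$ one at a time.
\end{proof}

The next lemma is classical. We include the proof for the sake of uniformity
in $p$.

\begin{lemma}
\label{lem:line}
Let $\zeta=\min\{m\ge1:X_m\ge0\}$. Then $P_p(\zeta>n)\asymp n^{-1/2}$ and
$E_p[X_n^-;\zeta>n]\le1$.
\end{lemma}

\begin{proof}
Optional stopping gives
$E_p[X_n^-;\zeta>n]=E_p[X_\zeta;\zeta\le n]\in[p(1-p),1]$. By Lemma
\ref{lem:fkg} and (\ref{eq:be}) the left-hand side is at least
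$c\sqrt n\,P_p(\zeta>n)$, so $P_p(\zeta>n)\le C/\sqrt n$. Therefore
$E_p[X_n^2;\zeta>n]\le E_p[\zeta\wedge n]\le C\sqrt n$. The Cauchy--Schwarz
inequality now gives $p^2(1-p)^2\le C\sqrt n\,P_p(\zeta>n)$.
\end{proof}

For an integer $T\ge T_0$ define
\[
G_{T,n}^\pm=\{h_m<mp_m\pm(Tm)^{1/4}\ \text{ for }T\le m\le n\},
\]
which is the whole space if $T>n$.

\begin{lemma}
\label{lem:stable}
$P_{p_n}(G_{T,n}^+)\le CP_{p_n}(G_{T,n}^-)$ for all $T\ge T_0$ and $n\ge1$.
\end{lemma}

\begin{proof}
Let $p=p_n$ and $T\le n$. Split $[T,n]$ into the non-empty intervals
$J_k=[2^kT,2^{k+1}T)\cap[T,n]$, $k\ge0$. Let $A_k^\pm$ be the event that the
inequalities defining $G^\pm_{T,n}$ hold on $J_k$. On $J_k$ we have $p_m\ge p$
and $(Tm)^{1/4}\le2^{(k+1)/4}\sqrt T\le2\sqrt{2^kT}$. So $P_p(A_k^-)\ge c$ by
(\ref{eq:stay}). On $A_k^+\setminus A_k^-$,
\[
\Bigl|\max_{m\in J_k}(h_m-mp_m)\Bigr|\le2^{(k+1)/4}\sqrt T .
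\]
Given the moves after round $2^kT$, this confines $h_{2^kT}$ to an interval of
length $C2^{k/4}\sqrt T$. By (\ref{eq:be}),
$P_p(A_k^+\setminus A_k^-)\le C2^{-k/4}$. Lemma \ref{lem:fkg} bounds the ratio
in question by $\prod_{k\ge0}(1+C2^{-k/4})<\infty$.
\end{proof}

Put $T_n=T_0+\lceil\epsilon_n^{-2}\rceil$. Up to this time the coins $\rho$ and
$p_n$ are hard to tell apart. Indeed, for $p=p_n$ and $T=T_n$, both
\[
E_\rho[(L_T^p)^2]=\Bigl(1+\frac{\epsilon_n^2}{\rho(1-\rho)}\Bigr)^T
\quad\text{and}\quad
E_\rho[1/L_T^p]=\Bigl(1+\frac{\epsilon_n^2}{p(1-p)}\Bigr)^T
\]
are bounded. So the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:contig}
cP_\rho(A)^2\le P_{p_n}(A)\le CP_\rho(A)^{1/2}\qquad(A\in\F_{T_n}).
\end{equation}

Suppose that $P_\rho(V)=0$. Then $P_\rho(h_n\ge np_n)\to0$, so
$\psi_n\to\infty$ by the central limit theorem, and $T_n/n\to0$. Moreover for
some $N$ there is no crossing after time $N$ with probability at least $1/2$.
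Lemma \ref{lem:fkg} gives $P_\rho(\tau>n)\ge(1-\rho)^N/2$ for all $n$, and
hence
\begin{equation}
\label{eq:start}
P_{p_n}(\tau>T_n)\ge c .
\end{equation}

\begin{lemma}
\label{lem:survive}
Suppose that $P_\rho(V)=0$. There are a constant $\beta>0$ and an integer
$\kappa\ge1$ such that the following hold with $p=p_n$ and
$\epsilon=\epsilon_n$.
\begin{itemize}
\item[\rm(a)] $P_p(\tau>m)\ge c(2+m\epsilon^2)^{-\beta}$ for $m\le n$. In
particular $q_n\ge c(2+\psi_n^2)^{-\beta}$.
\item[\rm(b)] $P_p(G_{T,n}^+)\le C(2+T\epsilon^2)^\beta q_n$ for $T\ge T_0$.
\item[\rm(c)] $P_p(\tau>n\mid\F_m)\le
C\bigl(2+m\epsilon^2+(\epsilon X_m^-)^2\bigr)^\beta q_n$ for $1\le m\le n$.
\item[\rm(d)] For large $n$ we have $P_p(H_n)\ge cq_n$, where
\[
H_n=\{\tau>n\}\cap G_{T_n,n}^-\cap\{X_n^p\ge-\kappa\sqrt n\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $m\le T_n$ use (\ref{eq:start}). Otherwise split $[T_n,m]$ into at most
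$1+\log_2(m\epsilon^2)$ dyadic intervals as before. By (\ref{eq:stay}) each of
them is free of crossings with probability at least $c$. Multiply these bounds
and (\ref{eq:start}), using Lemma \ref{lem:fkg}.

(b) For $T>n$ this follows from (a). For $T\le n$, Lemmas \ref{lem:fkg} and
\ref{lem:stable} give
\begin{equation}
\label{eq:glue}
q_n\ge P_p(\{\tau>n\}\cap G_{T,n}^-)=P_p(\{\tau>T\}\cap G_{T,n}^-)
\ge cP_p(\tau>T)P_p(G_{T,n}^+),
\end{equation}
and we apply (a).

(c) Fix the first $m$ moves. Put $d=X_m^-$ and $T=T_0+m+\lceil d^2\rceil$. Take
any continuation which gives $\tau>n$, and attach it to any other $m$ initial
moves with $X_m\le0$. This raises the path after time $m$ by at most
$d\le\sqrt T$, so the new path lies in $G_{T,n}^+$. Hence
$P_p(X_m\le0)\,P_p(\tau>n\mid\F_m)\le P_p(G_{T,n}^+)$. Now use (\ref{eq:be})
and (b).

(d) Since $\{\tau>n\}\subset G_{T_n,n}^+$, (\ref{eq:start}) and
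(\ref{eq:glue}) give $P_p(\{\tau>n\}\cap G_{T_n,n}^-)\ge cq_n$. Next,
$\{\zeta>n\}\subset\{\tau>n\}$. By Lemma \ref{lem:fkg}, conditioned on
$\{\tau>n\}$, and then by Lemma \ref{lem:line} and Markov's inequality,
\[
P_p(X_n<-\kappa\sqrt n\mid\tau>n)\le P_p(X_n<-\kappa\sqrt n\mid\zeta>n)\le C/\kappa .
\]
It remains to take $\kappa$ large.
\end{proof}

We next divide time into blocks, on each of which one Bernoulli model fits the
boundary. This needs only $\psi_n\to\infty$ and some $\kappa\ge1$. When
$P_\rho(V)=0$ we use the $\kappa$ of Lemma \ref{lem:survive}. Let $n_1$ be a
large power of 2, and let $n_{j+1}$ be the least $m>n_j$ with
\[
m=2n_j\qquad\text{or}\qquad\sqrt{n_j}\,(p_{n_j}-p_m)\ge\kappa+2 .
\]
Write $p(j)=p_{n_j}$ and $q(j)=q_{n_j}$. Since
$p(j)-p(j+1)\le(\kappa+3)/\sqrt{n_j}$, we have
\begin{equation}
\label{eq:mass}
\sum_{n_j\le m<n_{j+1}}\mu_m\asymp1 .
\end{equation}
For $n_j\le m\le n_{j+2}$ we also have $mD(p_m\|p(j))\le C$ by
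(\ref{eq:elem}). Together with (\ref{eq:L}) and $\psi_n\to\infty$, these bounds
give
\begin{equation}
\label{eq:block}
\psi_m\asymp\psi_{n_j},\qquad
L_m^{p(j)}\asymp\exp\{I_m+\eta(p(j))(h_m-mp_m)\}\qquad(n_j\le m\le n_{j+2}).
\end{equation}

\begin{lemma}
\label{lem:blocks}
Suppose that $P_\rho(V)=0$, and put
\[
H_j^*=H_{n_j}\cap\{h_{n_{j+1}}\ge n_{j+1}p(j+1)+\sqrt{n_j}\},\qquad
r_j=\sum_{n_j<m\le n_{j+1}}e^{I_m}P_\rho(\tau=m).
\]
Then $P_{p(j)}(H_j^*)\ge c_0q(j)$ for a constant $c_0>0$, and
$r_j\asymp q(j)\asymp q_m$ for $n_j\le m\le n_{j+1}$.
\end{lemma}

\begin{proof}
Put $n=n_j$, $n'=n_{j+1}$ and $p=p(j)$. Suppose that $H_n$ occurs. If $n'=2n$,
then $H_j^*$ occurs when $X_{n'}-X_n\ge(\kappa+1)\sqrt n$. This has probability
at least $c$ by the Berry--Esseen theorem. If $n'<2n$, then
$n'(p-p_{n'})\ge(\kappa+2)\sqrt n$, and $H_j^*$ occurs when
$X_{n'}-X_n\ge-\sqrt n$. This has probability at least $3/4$ by Chebyshev's
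inequality. Independence and Lemma \ref{lem:survive}(d) give the first claim.

By (\ref{eq:overshoot}) and (\ref{eq:block}), $r_j\asymp P_p(n<\tau\le n')$.
This probability lies between $P_p(H_j^*)$ and $q(j)$, so $r_j\asymp q(j)$.
Using (\ref{eq:block}) on the next block, we get
\[
q(j+1)\le Cr_{j+1}\le CP_p(n'<\tau\le n_{j+2})\le Cq(j).
\]
On the other hand, for $T_0\le l\le m\le2l$, Lemma \ref{lem:fkg},
(\ref{eq:stay}) and $p_m\le p_l$ give $q_m\ge cP_{p_m}(\tau>l)\ge cq_l$. Hence
$q(j+1)\ge cq_m\ge c^2q(j)$ for $n\le m\le n'$.
\end{proof}

\section{Optimal growth rate of the capital process}
\label{sec:growth}

If $P_\rho(V)>0$, then no growth rate is attainable on $V$, because a
non-negative martingale is almost surely bounded. The remaining case is settled
by our main theorem.

\begin{theorem}
\label{thm:main}
Let $\{p_n\}$ be a boundary with $P_\rho(V)=0$, and let $f$ be a regular growth
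rate. The following are equivalent.
\begin{itemize}
\item[\rm(i)] Skeptic has a strategy such that $\limsup_n\K_n/f_n=\infty$ on
every path with $h_n/n\ge p_n$ infinitely often.
\item[\rm(ii)] $\displaystyle\sum_nf_nP_\rho(\tau=n)<\infty$.
\item[\rm(iii)] $\displaystyle\sum_nf_ne^{-nD(p_n\|\rho)}
\Bigl(\frac1n+\sqrt n\,(p_n-p_{n+1})\Bigr)P_{p_n}(\tau>n)<\infty$.
\end{itemize}
\end{theorem}

From now on constants may also depend on $f$. Let $\wl_j$ and $\wu_j$ be the
minimum and the maximum of $w_m=g_m/I_m$ over $n_j\le m\le n_{j+1}$. By
regularity and (\ref{eq:block}),
\begin{equation}
\label{eq:condense}
\wl_j\asymp w_{n_j},\ \ \wu_j\asymp w_{n_{j+1}}
\qquad\text{or}\qquad
\wl_j\asymp w_{n_{j+1}},\ \ \wu_j\asymp w_{n_j},
\end{equation}
according as $g$ is eventually non-decreasing or non-increasing. By Lemma
\ref{lem:blocks} and (\ref{eq:mass}), the $j$-th block of each of the series
(ii) and (iii) lies between $c\,\wl_jq(j)$ and $C\,\wu_jq(j)$. Since
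$q(j)\asymp q(j+1)$, the two series converge or diverge together with
\[
\sum_j\wu_jq(j)\qquad\text{and}\qquad\sum_j\wl_jq(j).
\]

\begin{proof}[Proof of sufficiency]
Choose positive $\lambda_j\to\infty$ with
$\sum_j\lambda_j\wu_jq(j)<\infty$. Skeptic uses the Bayesian strategy for
\[
Q=\sum_j\lambda_j\wu_j\Bigl\{q(j)P_{p(j)}
+\sum_{N\ge1}2^{-N}P_{p(j)}\bigl(\,\cdot\,\cap G^+_{N+T_{n_j},\,n_j}\bigr)\Bigr\}.
\]
This measure is finite by Lemma \ref{lem:survive}(b). Take a path in $V$.

Suppose first that $h_m\ge mp_m+\sqrt{\psi_m}/\epsilon_m$ infinitely often. For
such an $m\in[n_j,n_{j+1}]$ we have $\eta(p(j))\ge4\epsilon_m$. The first term
in the braces, with (\ref{eq:block}) and Lemma \ref{lem:survive}(a), gives
\[
\K_m\ge c\lambda_jf_m(2+\psi_m^2)^{-\beta}e^{4\sqrt{\psi_m}}\ge c\lambda_jf_m .
\]
Otherwise there is $N$ such that $h_m<mp_m+(m/\epsilon_m^2)^{1/4}$ for all
$m\ge N$. Since $\epsilon_m^{-2}\le T_n$ for $m\le n$, the path lies in
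$G^+_{N+T_n,n}$ for every $n$. At each crossing time $m\in[n_j,n_{j+1}]$ the
second term gives
$\K_m\ge2^{-N}\lambda_j\wu_jL_m^{p(j)}\ge c2^{-N}\lambda_jf_m$. In both cases
$\limsup_m\K_m/f_m=\infty$.
\end{proof}

The difficulty in the converse is that Skeptic need not be rich at the crossing
times. He may reach his target earlier, when it is lower. We first describe an
arbitrary successful strategy by a stopping time. For a finite path $\xi$ of
length $N$, let $\K^\xi_m(\xi')=\K_{N+m}(\xi\xi')$ be the capital process of the
game which starts after $\xi$.

\begin{lemma}
\label{lem:reduction}
Suppose that $\K$ attains $f$ on $V$ and that $\K_0<1\le f_1$. For every
$\delta>0$ there are a finite path $\xi$, of length $N$ say, and a stopping time
$\sigma\ge1$ such that
\[
\sigma\le\tau_N,\qquad
\K^\xi_\sigma\ge f_\sigma\ \text{ on }\{\sigma<\infty\},\qquad
E_\rho[f_\sigma;\sigma<\infty]<\delta .
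\]
\end{lemma}

\begin{proof}
Let $\sigma_0=\min\{n\ge1:\K_n\ge f_n\}$. Call a path of length $n\ge0$ safe if
$\sigma_0>n$ on it. There is a safe path $\xi_0$, of length $N_0$ say, with no
safe proper extension ending in a crossing. Otherwise, by extending repeatedly,
we would get a path in $V$ with $\K_n<f_n$ for all $n$. By optional stopping,
\[
E_\rho[f_{\sigma_0};\sigma_0<\infty\mid\xi_0]\le\K_{N_0}(\xi_0)<f_{N_0+1}.
\]
Hence $P_\rho(\sigma_0=\infty\mid\xi_0)>0$, and
\[
\frac{E_\rho[f_{\sigma_0};N<\sigma_0<\infty\mid\xi_0]}
{P_\rho(\sigma_0>N\mid\xi_0)}\to0\qquad(N\to\infty).
\]
So for some $N$ there is a safe extension $\xi$ of $\xi_0$, of length $N$, with
$E_\rho[f_{\sigma_0};\sigma_0<\infty\mid\xi]<\delta$. Put
$\sigma(\xi')=\sigma_0(\xi\xi')-N$. The last two assertions hold because $f$ is
non-decreasing. If $h_m\ge mp_m+N$ on $\xi'$, then
$h_{N+m}\ge(N+m)p_{N+m}$ on $\xi\xi'$. The first $N+m$ moves of $\xi\xi'$ are
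then not safe, so $\sigma\le m$.
\end{proof}

\begin{proof}[Proof of necessity]
Suppose that $\K$ attains $f$, and rescale so that $\K_0<1\le f_1$. Take
$\xi,N,\sigma$ from Lemma \ref{lem:reduction}, with $\delta$ to be chosen.
Constants do not depend on $\delta,\xi,N,\sigma$ unless this is indicated. Let
$j$ be so large that $\sqrt{n_j}\ge N$, and write $n=n_j$, $p=p(j)$,
$\epsilon=\epsilon_n$ and $T=T_n$. On $H_j^*$ we have
$\sigma\le\tau_N\le n_{j+1}$. By Lemma \ref{lem:blocks},
\begin{equation}
\label{eq:split}
c_0q(j)\le a_j+a_j'+a_j'',
\end{equation}
where
\begin{gather*}
a_j=P_p(\tau>n,\ \sigma\le T),\qquad a_j'=P_p(H_n,\ T<\sigma\le n),\\
a_j''=P_p(H_n,\ n<\sigma\le n_{j+1}).
\end{gather*}

We begin with $a_j$. Lemma \ref{lem:survive}(c), applied at time $\sigma$,
gives
\[
a_j\le Cq(j)\,E_p\Bigl[\bigl(2+T\epsilon^2+\epsilon^2\max_{m\le T}X_m^2\bigr)^\beta;
\ \sigma\le T\Bigr].
\]
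Here $T\epsilon^2\le T_0+2$, and every moment of $\max_{m\le T}|X_m|/\sqrt T$
is bounded by Hoeffding's maximal inequality. Also
$P_\rho(\sigma<\infty)<\delta$. The Cauchy--Schwarz inequality and
(\ref{eq:contig}) give
\begin{equation}
\label{eq:a0}
a_j\le Cq(j)P_p(\sigma\le T)^{1/2}\le C\delta^{1/4}q(j).
\end{equation}

For $a_j'$, let $T<m\le n$ and put $d=mp_m-h_m$ and
$z=\epsilon\sqrt m\in[1,\psi_m]$. The event $H_n$ is contained in the
$\F_m$-event $\{d>(Tm)^{1/4}\}$. On the latter event
$\epsilon d\ge\sqrt z\ge1$ and $X_m^-\le d$. So Lemma \ref{lem:survive}(c)
gives
\[
P_p(\tau>n\mid\F_m)\le C(\epsilon d)^{4\beta}q(j)\le Ce^{3\epsilon d}q(j).
\]
By (\ref{eq:L}) with $u=p_m$ and (\ref{eq:elem}),
$\log L_m^p\le I_m-2(\psi_m-z)^2-4\epsilon d$. Since
$\sqrt{\psi_m}\le\sqrt z+1+(\psi_m-z)^2$, on the same event we get
\[
L_m^p\,P_p(\tau>n\mid\F_m)\le Cq(j)e^{I_m-\sqrt{\psi_m}}
\le Cq(j)\frac{f_m}{(1+\psi_m)g_m}.
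\]
The last step uses $e^{I_m}=f_mI_m/g_m$ and $I_m\le C\psi_m^2$. Changing the
measure on $\{\sigma=m\}$ and summing over $m$, we obtain
\begin{equation}
\label{eq:a1}
a_j'\le Cq(j)\,E_\rho\Bigl[\frac{f_\sigma}{(1+\psi_\sigma)g_\sigma};\
T_{n_j}<\sigma\le n_j\Bigr].
\end{equation}

For $a_j''$, note that $L_\sigma^p\le C_Ne^{I_\sigma}$ by (\ref{eq:L}),
(\ref{eq:overshoot}) and $\sigma\le\tau_N$. Hence
\begin{equation}
\label{eq:a2}
\wl_ja_j''\le C_NE_\rho[f_\sigma;\ H_{n_j},\ n_j<\sigma\le n_{j+1}],
\end{equation}
and the right-hand side is summable in $j$.

Suppose that $g$ is eventually non-decreasing. Then $\inf_mg_m>0$, so
$a_j'\le C\delta q(j)$. Choose $\delta$ so small that
$a_j+a_j'\le c_0q(j)/2$. By (\ref{eq:split}) and (\ref{eq:a2}), for all large
$j$,
\begin{equation}
\label{eq:local}
\wl_jq(j)\le C_NE_\rho[f_\sigma;\ H_{n_j},\ n_j<\sigma\le n_{j+1}].
\end{equation}
Therefore $\sum_j\wl_jq(j)<\infty$.

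Suppose that $g$ is eventually non-increasing. Choose $\delta$ so small that
$a_j\le c_0q(j)/2$. It is enough to show that $\sum_j\wl_ja_j'<\infty$. For
fixed $m$ the set ${\cal J}=\{j:T_{n_j}<m\le n_j\}$ consists of consecutive
integers, and $\wl_j\le Cg_m\psi_{n_j}^{-2}$ for $j\in{\cal J}$. If $j$ and
$j+1$ belong to ${\cal J}$, then every $l\in[n_j,n_{j+1})$ satisfies $l\ge m$
and $\epsilon_l^{-2}<m$, so that
\[
\frac{\mu_l}{\psi_l^2}\le\frac m{l^2}+\sqrt m\,(\epsilon_l-\epsilon_{l+1}).
\]
The sum of the right-hand side over $l\ge m$ is at most $2+\psi_m$. The last
element of ${\cal J}$, if there is one, has $\psi_{n_j}^{-2}\le C$. Thus
(\ref{eq:mass}) and (\ref{eq:block}) give
$\sum_{j\in{\cal J}}\wl_j\le C(1+\psi_m)g_m$. By (\ref{eq:a1}) and
$q(j)\le1$,
\[
\sum_j\wl_ja_j'\le CE_\rho[f_\sigma;\sigma<\infty]<\infty .\qedhere
\]
\end{proof}

We now make the test explicit in the two principal cases.

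\begin{corollary}
\label{cor:slow}
Suppose that $\psi_n\to\infty$, that $n\epsilon_n$ is eventually
non-decreasing, and that $n^\gamma\epsilon_n$ is eventually non-increasing for
some $\gamma>0$. A regular growth rate $f$ is attainable on $V$ if and only if
\begin{equation}
\label{eq:efkp}
\sum_nf_n\frac{\psi_n}n\,e^{-nD(p_n\|\rho)}<\infty .
\end{equation}
In this case it is attained by an exchangeable strategy which never sells
tickets.
\end{corollary}

\begin{proof}
For large $n$ we have $\epsilon_n-\epsilon_{n+1}\asymp\epsilon_n/n$, so
$\mu_n\asymp\psi_n/n$. If (\ref{eq:efkp}) holds, then $\sum_j\wu_j<\infty$ by
(\ref{eq:mass}) and (\ref{eq:condense}), which use only $\psi_n\to\infty$ and
regularity. Choose $\lambda_j\to\infty$ with $\sum_j\lambda_j\wu_j<\infty$. By
(\ref{eq:block}) the process $\sum_j\lambda_j\wu_jL_n^{p(j)}$ attains $f$. Its
stakes are positive because $p(j)>\rho$.

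Conversely let $f$ be attainable, so that $P_\rho(V)=0$. By Theorem
\ref{thm:main} it suffices to show that $q_n\ge c$ for large $n$. Note that
$T_n\to\infty$. Split $[T_n,n]$ into the intervals $J_k$ of Lemma
\ref{lem:stable}. If $2^{k+1}T_n\le2^{-1/\gamma}n$, then
$\epsilon_m\ge2\epsilon_n$ on $J_k$, and a crossing in $J_k$ requires
$X_m^{p_n}\ge2^kT_n\epsilon_n$. By Kolmogorov's inequality this has
$P_{p_n}$-probability at most $2^{-k-1}$. The number of other intervals is
bounded, and (\ref{eq:stay}) applies to each of them. Lemma \ref{lem:fkg} and
(\ref{eq:start}) give $q_n\ge c\prod_{k\ge0}(1-2^{-k-1})$.
\end{proof}

\begin{remark}
For $f\equiv1$, (\ref{eq:efkp}) is the EFKP series. The mixture used for
sufficiency in Corollary \ref{cor:slow} is essentially that of
\cite[Section 2.2]{sasai} with the weights multiplied by $f_n$. The new point
of the corollary is that no strategy does better, whatever the regular rate
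$f$.
\end{remark}

For $\rho<p<1$ let $V_p$ be the set of paths with $h_n\ge np$ infinitely often.

\begin{corollary}
\label{cor:const}
A regular growth rate $f_n=w_ne^{nD(p\|\rho)}$ is attainable on $V_p$ if and
only if $\sum_nw_nn^{-3/2}<\infty$.
\end{corollary}

\begin{proof}
Here $P_\rho(V_p)=0$ and $\mu_n=1/n$. Lemma \ref{lem:line} gives
$q_n\asymp n^{-1/2}$.
\end{proof}

\begin{remark}
Every exchangeable strategy has $\K_n\le\K_0\sup_uL_n^u$, which is
$O(e^{nD(p\|\rho)})$ on the path $h_n=\lceil np\rceil$. So it cannot attain
even $w_n\equiv1$. The critical order $\sqrt n\,e^{nD(p\|\rho)}$ in Corollary
\ref{cor:const} is that of the hindsight capital in
\cite[Proposition 4.1]{ktt}. It exceeds the beta-binomial capital by a factor
of order $n$.
\end{remark}

\begin{remark}
Regularity cannot simply be omitted from Theorem \ref{thm:main}. Let
$p_n\equiv p$. By Lemma \ref{lem:line} we can choose $N_{k+1}\ge2N_k$ with
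$P_p(\tau=N_k)\ge N_k^{-2}$. Put $f_n=N_k^2e^{N_kD(p\|\rho)}$ for
$N_k\le n<N_{k+1}$. Then the series {\rm(ii)} diverges, but $L^p$ attains $f$.
Indeed $L_n^p/f_n$ is large at a crossing in $[N_k+\sqrt{N_k},N_{k+1})$, and a
crossing in $[N_k,N_k+\sqrt{N_k})$ makes it large at $n=N_k-1$.
\end{remark}

\section{Capital process when the frequency is unknown}
\label{sec:unknown}

The strategy of Corollary \ref{cor:const} depends on $p$. To remove this
dependence we mix over models in which Reality is repelled by a line of slope
$p$. For $a\ge1$ let $\zeta_a=\min\{m:X_m^p\ge a\}$ and
\[
Y_n^{p,a}=\frac{a+1-X^p_{n\wedge\zeta_a}}{a+1}.
\]
This is a positive $P_p$-martingale starting at one. It is a simple variant of
the martingale which conditions a random walk to stay on one side of a level
(Bertoin and Doney \cite{bd}). Thus
\[
\R_n=\sum_{i\ge0}\frac1{(i+1)(i+2)}\int_0^1L_n^p\,Y_n^{p,2^i}\,dp
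\]
is a capital process with $\R_0=1$. Its loss against the Kullback divergence is
governed by the height of the path above its chord.

\begin{proposition}
\label{prop:chord}
Let $\hat p=h_n/n\in(0,1)$ and $\Delta_n=\max_{0\le m\le n}(h_m-m\hat p)$. With
an absolute constant $c>0$,
\[
\R_n\ge\frac{c\,\hat p(1-\hat p)}{(2+\Delta_n)\log^2(2+\Delta_n)}\,
e^{nD(\hat p\|\rho)} .
\]
\end{proposition}

\begin{proof}
Take the least $i\ge0$ with $a=2^i>\Delta_n$. For $p\ge\hat p$ we have
$\zeta_a>n$, and so
\[
(a+1)Y_n^{p,a}\ge n(p-\hat p)=p(1-p)\frac{\partial}{\partial p}\,nD(\hat p\|p).
\]
Put $p^*=(1+\hat p)/2$. On $[\hat p,p^*]$ we have
$p(1-p)\ge\hat p(1-\hat p)/2$. By (\ref{eq:L}) with $u=\hat p$,
\[
\int_{\hat p}^{p^*}L_n^pY_n^{p,a}\,dp\ge
\frac{\hat p(1-\hat p)}{2(a+1)}\,e^{nD(\hat p\|\rho)}
\bigl(1-e^{-nD(\hat p\|p^*)}\bigr).
\]
The inequality $\log y\ge1-1/y$ gives
$nD(\hat p\|p^*)\ge(n-h_n)(\log2-\frac12)\ge\log2-\frac12$. Finally
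$a\le1+2\Delta_n$, and we multiply by the weight $1/((i+1)(i+2))$.
\end{proof}

\begin{theorem}
\label{thm:universal}
{\rm(i)} There is a strategy which attains $e^{nD(p\|\rho)}$ on $V_p$ for every
$p\in(\rho,1)$.

\noindent
{\rm(ii)} Let $0<w_n\to\infty$ and fix any strategy. For Lebesgue almost every
$p\in(\rho,1)$ there is a path in $V_p$ on which
$\K_n=O(w_ne^{nD(p\|\rho)})$.
\end{theorem}

\begin{proof}
(i) Consider first a path with $\sup_nX_n^p=\infty$. Let $n\to\infty$ along the
times at which $y=X_n^p$ equals $\max_{0\le m\le n}X_m^p$. Then $y\to\infty$,
$\Delta_n\le y$, and $L_n^p=e^{nD(p\|\rho)+\eta(p)y}$. For $y\ge\sqrt n$ use
(\ref{eq:U}). For $y<\sqrt n$ we have $\hat p\to p$, and we use Proposition
\ref{prop:chord} with $e^{nD(\hat p\|\rho)}\ge L_n^p$. It follows that
$(\U_n+\R_n)e^{-nD(p\|\rho)}\to\infty$ along these times.

It remains to treat
\[
S=\bigcup_{\rho<p<1}\bigl(V_p\cap\{\sup\nolimits_nX_n^p<\infty\}\bigr).
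\]
On $S$ the index $p$ equals $\limsup_nh_n/n$, so $S$ is a Borel set. Along the
crossing times of a path in $S$, $\Delta_n$ is bounded and $p\le\hat p\to p$.
By Proposition \ref{prop:chord},
\begin{equation}
\label{eq:positive}
\limsup_n\R_ne^{-nD(p\|\rho)}>0 .
\end{equation}

Let $Q$ be the measure with capital process $\R$. We claim that $Q(S)=0$. The
measure $Q$ is a mixture of the measures $Q^{p,a}$ which have density
$Y_n^{p,a}$ with respect to $P_p$ on $\F_n$. Since $Y_n^{p,a}\le n+1$,
Hoeffding's inequality and the Borel--Cantelli lemma show that $h_n/n\to p$
almost surely under $Q^{p,a}$. So only the part of $S$ with this index $p$ can
have positive measure. Let $\nu$ be the first time $n\ge N$ with $X_n^p\ge0$.
Then $Y_\nu^{p,a}\le1$ on $\{\nu<\infty\}$. For each $b$ this gives
\[
Q^{p,a}\Bigl(\max_{m\le N}X_m^p\le b,\ \nu<\infty\Bigr)
\le P_p\Bigl(\max_{m\le N}X_m^p\le b\Bigr)\to0\qquad(N\to\infty),
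\]
which proves the claim.

We finish with the device of Ville \cite{ville}. Choose open sets
$O_k\supset S$ with $Q(O_k)\le2^{-k}$, and put $Z_n=\sum_kQ(O_k\mid\F_n)$. Then
$Z_n\to\infty$ on $S$, and $\R_nZ_n$ is the capital process of the finite
measure $\sum_kQ(\,\cdot\,\cap O_k)$. By (\ref{eq:positive}),
$\K_n=\U_n+\R_n(1+Z_n)$ has the required property.

(ii) Replacing $w_n$ by $\inf_{m\ge n}w_m$ and rescaling, we may assume that
$w$ is non-decreasing and $\K_0<1\le w_1$. Suppose that $\K$ attains
$f_n=w_ne^{nD(p\|\rho)}$ on $V_p$. For this boundary $g$ is non-decreasing and
the $n_j$ are consecutive powers of 2. Take $\xi$ and $\sigma$ as in
(\ref{eq:local}), and let $Q^\xi$ be the measure with capital process $\K^\xi$.
By Lemma \ref{lem:reduction}, (\ref{eq:local}) and Lemma \ref{lem:line}, for
all large $n=2^k$,
\begin{equation}
\label{eq:heavy}
Q^\xi\bigl(|h_n-np|\le\kappa\sqrt n\bigr)
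\ge E_\rho[\K^\xi_\sigma;\ H_n,\ n<\sigma\le2n]
\ge\frac{c\,w_n}{\sqrt n}.
\end{equation}
Here $\xi$, $\kappa$ and $c$ depend on $p$. On the other hand, for fixed $\xi$
and $\kappa$,
\[
\int_0^1\sqrt n\,Q^\xi\bigl(|h_n-np|\le\kappa\sqrt n\bigr)\,dp\le2\kappa\K_0^\xi .
\]
By Fatou's lemma the integrand tends to infinity along $n=2^k$ only for $p$ in
a null set. There are only countably many pairs $(\xi,\kappa)$.
\end{proof}

Partial knowledge of $p$ interpolates between Corollary \ref{cor:const} and
Theorem \ref{thm:universal}. Recall that the packing dimension $\dim_P\Theta$
is the infimum of the numbers $s$ such that $\Theta$ is a countable union of
sets of upper box dimension at most $s$ \cite[Chapter 3]{falconer}.

\begin{theorem}
\label{thm:packing}
Let $\Theta\subset(\rho,1)$ be non-empty. A strategy which attains
$n^\gamma e^{nD(p\|\rho)}$ on $V_p$ for every $p\in\Theta$ exists if
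$\gamma<(1-\dim_P\Theta)/2$, and does not exist if $\gamma>(1-\dim_P\Theta)/2$.
\end{theorem}

\begin{proof}
Suppose that such a strategy exists with $\gamma>0$. Then $\Theta$ is a
countable union of sets, on each of which (\ref{eq:heavy}) holds with the same
$\xi,\kappa,c$ from the same $k$ on. Points more than $2\kappa/\sqrt n$ apart
give disjoint events in (\ref{eq:heavy}). So each of these sets contains at
most $Cn^{1/2-\gamma}$ points with this separation. Hence
$\dim_P\Theta\le1-2\gamma$.

Conversely let $\dim_P\Theta<1-2\gamma$. Countably many strategies can be added
with summable initial capitals. So we may assume that $\Theta$ lies in a
compact interval $J\subset(\rho,1)$ and has upper box dimension less than
$1-2\gamma-4\delta$, with $\delta>0$. For each $n=2^k$ choose a set
$\Lambda_n\subset J$ of at most $Cn^{1/2-\gamma-2\delta}$ points which meets
$[p,p+n^{-1/2}]$ for every $p\in\Theta$. Let $G^\pm_{T,n}(u)$ be the events of
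Lemma \ref{lem:stable} for the constant boundary $u\in J$. For
$T_0\le T\le n$, Lemmas \ref{lem:fkg}--\ref{lem:stable} give
\[
P_u(G_{T,n}^+(u))\le CP_u(G_{T,n}^-(u))
\le C\frac{P_u(\zeta>n)}{P_u(\zeta>T)}\le C\sqrt{T/n},
\]
and the final bound is trivial for $T>n$. Hence the measure
\[
Q=\sum_{T\ge T_0}2^{-T}\sum_{n=2^k}n^{\gamma+\delta}
\sum_{u\in\Lambda_n}P_u\bigl(\,\cdot\,\cap G_{T,n}^+(u)\bigr)
\]
is finite. Let $\K$ be the sum of its capital process and $\U$.

Take $p\in\Theta$ and a path in $V_p$. If $X_m^p\ge m^{1/4}$ infinitely often,
then (\ref{eq:U}) suffices. Otherwise there is $T$ such that the path lies in
$G_{T,n}^+(u)$ for all $n$ and all $u\in J$ with $u\ge p$. At a crossing time
$m\in[n,2n)$ choose $u\in\Lambda_n\cap[p,p+n^{-1/2}]$. Then $mD(p\|u)\le C$, so
$L_m^u\ge ce^{mD(p\|\rho)}$ by (\ref{eq:L}). Therefore
$\K_m\ge c2^{-T}m^{\gamma+\delta}e^{mD(p\|\rho)}$.
\end{proof}

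\section{Some examples}
\label{sec:examples}

Table \ref{tab:rates} compares the order of the beta-binomial capital on the
boundary, given by (\ref{eq:ktt}), with the rates given by Corollaries
\ref{cor:slow} and \ref{cor:const}. We write $v=\rho(1-\rho)$. All the rates
are regular, because functions built from algebraic operations, $\exp$ and
$\log$ are eventually monotone. In the first two rows we use
$I_n=n\epsilon_n^2/(2v)+o(1)$.

\begin{table}[h]
\caption{Attainable growth rates}
\label{tab:rates}
\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}\hline
$\epsilon_n$ & beta-binomial & $f_n$ & attainable iff\\ \hline
$\sqrt{2av\log\log n/n}$, $a>1$ & $n^{-1/2}(\log n)^a$
 & $(\log n)^{a-1}(\log\log n)^{-b}$ & $b>3/2$\\
$\sqrt{av\log n/n}$, $a>0$ & $n^{(a-1)/2}$ & $n^{a/2}(\log n)^{-b}$ & $b>3/2$\\
$n^{-a}$, $0<a<1/2$ & $n^{-1/2}e^{I_n}$ & $n^{a-1/2}(\log n)^{-b}e^{I_n}$ & $b>1$\\
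constant & $n^{-1/2}e^{I_n}$ & $n^{1/2}(\log n)^{-b}e^{I_n}$ & $b>1$\\ \hline
\end{tabular}
\end{center}
\end{table}

The second row with $a=1$ is the critical boundary of Theorem 4.2 in
\cite{ktt}. On it the beta-binomial capital stays bounded, whereas Skeptic can
attain $\sqrt n/(\log n)^b$ exactly when $b>3/2$.

As a further example let $p_n=p+a/\sqrt n$ with $p>\rho$ and $a>0$. By
(\ref{eq:L}) and (\ref{eq:overshoot}), $L_\tau^p\asymp e^{I_\tau}$, so the test
becomes $E_p[w_\tau]<\infty$. For $w_n=n^\gamma$ this is the moment problem for
the crossing time of a square root boundary, whose study goes back to Breiman
\cite{breiman}. This is the reason for stating the general test in terms of
$\tau$.

\section{Concluding remarks}
\label{sec:remarks}

We have given an exact test for the growth rate of Skeptic's capital at a
prescribed rate of violation of SLLN, and we have measured the price of not
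knowing the frequency $p$. Deviations below $\rho$ are handled by exchanging
heads and tails. A rate is attainable on a two-sided event if and only if it is
attainable on each side, since strategies can be added. For the same reason all
the lower bounds of \cite{ktt} can be kept, up to a constant factor, along with
ours.

Our growth rates are reached infinitely often, as in weak forcing, and in
Section \ref{sec:unknown} they are measured against a level $p$ which Reality
reaches infinitely often. So there is no conflict with the $\frac12\log n$
lower bound for the expected redundancy of universal codes (Rissanen
\cite{rissanen}). For $\rho=1/2$, growth rates of martingales correspond to
gauge functions of Hausdorff measures (Staiger \cite{staiger}). From this
viewpoint the leading term $nD(p\|\rho)$ reflects the Besicovitch--Eggleston
dimension formula \cite{eggleston}, and Theorem \ref{thm:main} refines the EFKP
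test in the way that Jarn\'{\i}k's theorem refines Khintchine's theorem in
Diophantine approximation. Our proof uses the ordering of one-dimensional
paths, and we have not treated games with more than two outcomes.

\end{document}
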